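\documentclass[a4paper,reqno]{amsart}
\usepackage{natbib,amsmath,amssymb,amsthm}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Proposition]{Definition}
\newtheorem{Remark}[Proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Eigenvectors of Wigner Ensembles for sparse homogeneous graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A connected homogeneous graph is obtained from a rooted tree by joining each vertex to all its ancestors. We study the eigenvectors of Wigner matrices on an arbitrary sparse sequence of such graphs, where sparse means that a typical vertex has a bounded number of descendants. The entries are assumed to have bounded densities, with the diagonal density locally bounded below and eight finite moments off the diagonal. We show that the fractal dimension of a typical eigenvector is governed by an explicit conductance, computed from the sizes of subtrees. The dimension tends to $0$ if and only if the conductance tends to $0$ at most vertices and scales, and to $1$ if and only if it tends to infinity there. If only these two limits occur, the dimension is the proportion of conducting scales. Scales of finite positive conductance contribute strictly between $0$ and $1$. In particular, daisy graphs realize every dimension in $[0,1]$, and regular trees give eigenvectors which are neither localized nor extended.
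\end{abstract}

\maketitle

\section{Introduction}

This paper determines, for sparse homogeneous graphical models, when the eigenvectors of the associated Wigner matrices are localized, extended or fractal. These words always refer to the exponent of the number of coordinates which carry a typical eigenvector.

Homogeneous graphs are those whose cones of concentration matrices are homogeneous, and they form a basic class in the theory of Wishart laws (\citet{LM}). Random matrix theory on these cones was begun by \citet{NG}, who computed limiting eigenvalue distributions for daisy graphs. A daisy graph consists of one complete core and many petals. When the core contains a vanishing proportion of the $N$ vertices, their limit for Wigner matrices divided by $\sqrt N$ is $\delta_0$. Their work leads to two questions. What happens in this sparse range, which is the range of interest for graphical models? And which feature of a general homogeneous graph decides the behaviour of its random matrices?

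We answer both questions for the eigenvectors. A connected homogeneous graph comes from a rooted tree. Let $n_a$ be the size of the subtree of a vertex $a$, and for a vertex $x$ and $t\ge1$ set
\[
g_x(t)=\sum_{a\text{ ancestor of }x,\ n_a>t}\frac{t}{n_a}.
\]
Write a typical squared entry of a typical eigenvector as $\psi(x)^2=N^{-\alpha}$. We prove that $\alpha$ is an average over the scales $t=N^s$, $0<s<1$. A scale contributes $0$ if $g_x(t)\to0$, it contributes $1$ if $g_x(t)\to\infty$, and it contributes strictly between $0$ and $1$ otherwise. The only assumption on the trees is that $n_x$ is tight for a uniform vertex $x$. No symmetry, and no bound on the height or on the number of children, is required. The entries need not be Gaussian, but must satisfy the density and moment conditions of Section~\ref{ssec:wigner}.

The main results are Theorem~\ref{th:main} and Corollary~\ref{cor:entropy}. In Section~\ref{sec:appl} we apply them to daisy graphs and to regular trees, and we show that the critical order of the mean degree is $\log N$.

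The quantity $g_x(t)$ is a conductance in the sense of \citet{ET}. An ancestor $a$ broadens an eigenvalue by about $1/n_a$, and $g_x(t)$ compares the total broadening with the eigenvalue spacing $1/t$ of a system of size $t$. The principle that such a ratio decides localization underlies the scaling theory of \citet{AALR}; see \citet{EM} for a review. Our theorem is a rigorous form of this principle, with its converse, for a whole class of graphs.

Let us compare with earlier results on eigenvectors. Delocalization for variance profiles (\citet{AEK}) is proved under mean-field assumptions which fail here. For Erd\H os--R\'enyi graphs, \citet{ADK} found a transition at mean degree of order $\log N$, but most eigenvectors in that regime are delocalized. Fractal eigenvectors were established in Rosenzweig--Porter models by \citet{SW19}, \citet{Ben} and \citet{CEH}. There one broadening scale is put in through a small coupling constant, and among our graphs the daisy graphs behave in this way. The star graph is treated in the physics literature on arrowhead matrices (\citet{Dub}). The closest model with many scales is the ultrametric ensemble of \citet{FOR}, analysed away from its critical point by \citet{SW18}. In our ensembles all edges have the same variance, and every regime is produced by the graph alone.

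The main tool is the hyperbolic derivative of a diagonal entry of the resolvent. Spectral averaging (\citet{Weg,SiWo}) expresses $\alpha$ as an average over scales of a function of this derivative. This step is an analytic counterpart of the local entropy averages of \citet{HS}, and integrals of the same kind are studied by \citet{IN}. At one scale we pass to a stationary limit, as in \citet{AW}, and we decide from the tree whether the limiting function is an automorphism, a constant, or neither. For this we prove an approximate subordination formula, of the kind known in free probability (\citet{Bia}). No local law with a deterministic limit is needed, which is why arbitrary trees can be treated.

\section{Preliminaries}

We write $C$ for constants which do not depend on the tree or on the spectral scale. The symbols $O_P$ and $o_P$ refer to tightness and to convergence in probability. For complex vectors, $u\cdot w=\sum_yu_yw_y$ is the bilinear product, $\|u\|$ is the Euclidean norm and $\hat u=u/\|u\|$.

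\subsection{Basics on homogeneous graphs}

Let $T$ be a rooted tree with $N$ vertices. We write $a\succ x$ if $a$ is a strict ancestor of $x$. Let $B_a$ consist of $a$ and its descendants, and let $n_a=|B_a|$. The graph $G$ of $T$ has an edge $a\sim x$ whenever $a\succ x$ or $x\succ a$. These are exactly the connected homogeneous graphs (\citet{Wolk,LM}). If $T$ is a path with $b$ leaves attached to its lowest vertex, then $G$ is a daisy graph with $b$ petals.

\begin{Definition}
A sequence of rooted trees with $N\to\infty$, or the sequence of their graphs, is \emph{sparse} if
\[
\lim_{K\to\infty}\limsup_{N\to\infty}\frac1N\#\{x;\ n_x>K\}=0 .
\]
\end{Definition}

A typical vertex may still have as many as $N^{1-o(1)}$ ancestors. From now on we fix a sparse sequence.

\subsection{Wigner matrices on $G$}\label{ssec:wigner}

A \emph{Wigner matrix on $G$} is a real symmetric matrix $H$ with independent entries up to symmetry, whose off-diagonal entries vanish outside the edges of $G$. We always assume the following, with laws not depending on $N$.
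\begin{enumerate}
\item[(W1)] The diagonal entries $V_x=H_{xx}$ have a common bounded density $p$, which is bounded away from zero on each compact set.
\item[(W2)] The entries on the edges have a common law with mean $0$, variance $1$, finite eighth moment and bounded density.
\end{enumerate}
The Gaussian ensembles of \citet{NG} satisfy these conditions. We do not rescale $H$. Its eigenvalues $\lambda_j$ are almost surely simple, because the discriminant is a non-zero polynomial in the $V_x$. Let $\psi_j$ be corresponding real unit eigenvectors.

We use two known facts about a vector $h$ with independent entries as in (W2). For every complex matrix $Q$,
\begin{equation}\label{eq:quad}
\E|h\cdot Qh-\operatorname{tr}Q|^4\le C(\operatorname{tr}QQ^*)^2
\end{equation}
(\citet[Lemma B.26]{BS}). For every real unit vector $e$, the variable $h\cdot e$ has a density bounded by $C$ (\citet[Theorem 1.2]{RV}).

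\subsection{Hyperbolic derivatives of Pick functions}

A \emph{Pick function} is a holomorphic map $f\colon\C^+\to\C^+$. The hyperbolic distance $d$ and the hyperbolic derivative $f^\#$ are given by
\[
2\sinh\frac{d(z,z')}2=\frac{|z-z'|}{\sqrt{\im z\,\im z'}},\qquad
f^\#(z)=\frac{\im z\,|f'(z)|}{\im f(z)} .
\]
By the Schwarz--Pick lemma, $f$ does not increase $d$, and $f^\#\le1$, with equality at some point if and only if $f$ is an automorphism. Thus $(f_1\circ f_2)^\#\le f_2^\#$, with equality when $f_1$ is an automorphism. The Pick functions fixing $i$ form a compact set for locally uniform convergence.

\begin{Proposition}\label{pr:pick}
Let $J$ be a compact interval. There is $C=C(J)$ such that for all Pick functions $f$ and all $0<\eta_0\le\eta_1\le1$,
\begin{gather}
\int_J|f(E+i\eta_0)|^{1/2}\,dE\le C|f(i)|^{1/2},\label{eq:kolm}\\
\int_J\left|\log\frac{\im f(E+i\eta_1)}{\im f(E+i\eta_0)}-\int_{\eta_0}^{\eta_1}f^\#(E+i\eta)^2\frac{d\eta}\eta\right|^2dE\le C\Bigl(1+\log\frac{\eta_1}{\eta_0}\Bigr).\label{eq:green}
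\end{gather}
\end{Proposition}

\begin{proof}
The first bound is Kolmogorov's inequality. The function $\re(-if)^{1/2}$ is positive, harmonic and comparable to $|f|^{1/2}$. Its Poisson integral over the line $\im z=\eta_0$ is at most its value at $i+i\eta_0$, and we conclude by Harnack's inequality.

For the second, let $\ell=\log\im f$. Then $\Delta\ell=-(f^\#/\eta)^2$. Since $\im f$ is positive and harmonic, the derivatives of $\ell$ of order $k\ge1$ are $O(\eta^{-k})$, uniformly in $f$. We have
\[
\partial_\eta(\ell-\eta\,\partial_\eta\ell)=(f^\#)^2/\eta+\eta\,\partial_E^2\ell ,
\]
so the expression inside the absolute value equals $\int_{\eta_0}^{\eta_1}\eta\,\partial_E^2\ell\,d\eta+O(1)$. Let $\phi\ge 1_J$ be smooth with compact support. For $\eta\le\eta'\le1$, one integration by parts gives
\[
\left|\int\phi(E)\,\eta\,\partial_E^2\ell(E+i\eta)\;\eta'\partial_E^2\ell(E+i\eta')\,dE\right|\le\frac{C}{\eta'^2}.
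\]
Integrating over $\eta_0\le\eta\le\eta'\le\eta_1$, we get \eqref{eq:green}.
\end{proof}

\subsection{Resolvent identities}

Let $z=E+i\eta\in\C^+$ and $R=(H-z)^{-1}$. Let $R^a$ be the resolvent of $H$ with the vertex $a$ deleted, extended by zeros. Let $h_a$ be the column $a$ of $H$ with its diagonal entry replaced by $0$. The Pick function $\zeta_a(z)=z+h_a\cdot R^ah_a$ does not depend on $V_a$, and Schur's formula reads
\begin{equation}\label{eq:schur}
R_{aa}=\frac1{V_a-\zeta_a},\qquad R=R^a+R_{aa}\,(e_a-R^ah_a)\,{}^t(e_a-R^ah_a).
\end{equation}
We have $\|Re_y\|^2=\im R_{yy}/\eta$ and $\|e_a-R^ah_a\|^2=\im\zeta_a/\eta$. Hence $R-R^a$ has trace norm at most $1/\eta$, and for every set $B$ of vertices
\begin{equation}\label{eq:rank}
\Bigl|\sum_{y\in B}(R_{yy}-R^a_{yy})\Bigr|\le\frac1\eta .
\end{equation}
The mean of $\im R_{aa}$ over $V_a$ alone is
\begin{equation}\label{eq:wegner}
\rho_a:=\int_\R\frac{\im\zeta_a}{|v-\zeta_a|^2}\,p(v)\,dv\le\pi\|p\|_\infty .
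\end{equation}

Unless stated otherwise, $x$ is a uniform random vertex, $E$ is uniform on a fixed compact interval $J$ of positive length, and $x,E,H$ are independent. We set
\[
w=Re_x,\qquad F(z)=R_{xx}(z).
\]
Then $F'(z)=w\cdot w$, and $F^\#(z)=|w\cdot w|/\|w\|^2=\zeta_x^\#(z)$ by \eqref{eq:schur}.

\begin{Proposition}\label{pr:basic}
{\rm(i)} For any tree with $N$ vertices, and any fixed $x$ and $z$, the number $q=\eta\re\zeta_x'(z)/\im\zeta_x(z)$ satisfies $q\le F^\#(z)\le1$ and $\E(1-q)\le CN\eta$.

{\rm(ii)} Along a sparse sequence, the mean empirical eigenvalue distributions of $H$ are tight. The variables $\zeta_x(E+i\eta)$ and $1/\rho_x(E+i\eta)$ are tight, uniformly in $\eta\in(0,1]$.
\end{Proposition}

\begin{proof}
(i) Write $\zeta_x(z)=z+\sum_kc_k/(\mu_k-z)$, where $c_k\ge0$ and the $\mu_k$ are the eigenvalues of $H$ with $x$ deleted. Then
\[
1-q=\frac{\sum_k2c_k\eta^2|\mu_k-z|^{-4}}{1+\sum_kc_k|\mu_k-z|^{-2}}\le2\eta\im\operatorname{tr}R^x,
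\]
and we apply \eqref{eq:wegner} to $R^x$.

(ii) Deleting the vertices with $n_a>K$ leaves a block diagonal matrix with blocks of size at most $K$. The norms of the blocks are tight, so the first assertion follows from interlacing and sparsity. The mean eigenvalue distribution is also the mean of the spectral measure of $e_x$. Hence $1/\im F(i)$ is tight, and so is $\zeta_x(i)=V_x-1/F(i)$. By \eqref{eq:kolm}, $\zeta_x(E+i\eta)$ is tight uniformly in $\eta$. By (W1), $\rho_x$ is bounded below when $\zeta_x$ stays in a bounded set.
\end{proof}

\section{Eigenvectors of Wigner Ensembles on homogeneous graphs}

Choose $j$ uniformly in $\{1,\dots,N\}$ and then a vertex $x$ with probability $\psi_j(x)^2$. The vertex $x$ is uniform, because $\sum_j\psi_j(x)^2=1$. The \emph{local dimension} $\alpha_N$ is defined by
\[
\psi_j(x)^2=N^{-\alpha_N}.
\]
We have $\alpha_N\ge0$ and $\Pb(\alpha_N>1+r)\le N^{-r}$ for $r>0$. If $\alpha_N\to\gamma$ in probability, then most eigenvectors have all but $o(1)$ of their mass on $N^{\gamma+o(1)}$ coordinates, each of mass $N^{-\gamma+o(1)}$.

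\begin{Definition}
The \emph{conductance} of $x$ at the scale $t$ is
\[
g_x(t)=\sum_{a\succ x,\ n_a>t}\frac t{n_a}.
\]
The \emph{conductance profile} $\nu_N$ is the image of Lebesgue measure on $[0,1]$ under $s\mapsto g_x(N^s)$. It is a probability measure on the compact space $[0,\infty]$, and it depends only on the tree and on $x$.
\end{Definition}

\begin{Theorem}\label{th:main}
Consider Wigner matrices satisfying {\rm(W1)} and {\rm(W2)} on a sparse sequence of connected homogeneous graphs. Let $(\alpha,\nu)$ be any subsequential limit in law of $(\alpha_N,\nu_N)$. Then, almost surely,
\[
\begin{cases}
\alpha=\nu(\{\infty\})&\text{if }\nu\bigl((0,\infty)\bigr)=0,\\[0.3em]
\nu(\{\infty\})<\alpha<1-\nu(\{0\})&\text{if }\nu\bigl((0,\infty)\bigr)>0.
\end{cases}
\]
\end{Theorem}

The mean information dimension of the eigenvectors is
\[
D_N=\frac{1}{N\log N}\,\E\sum_{j,y}\psi_j(y)^2\log\frac1{\psi_j(y)^2}=\E\alpha_N .
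\]
Since the $\alpha_N$ are uniformly integrable, we obtain the following criterion.

\begin{Corollary}\label{cor:entropy}
Under the same assumptions, let $g=g_x(N^s)$, where $x$ and $s\in[0,1]$ are independent and uniform.
\begin{enumerate}
\item[\rm(i)] $D_N\to0$ if and only if $g\to0$ in probability.
\item[\rm(ii)] $D_N\to1$ if and only if $g\to\infty$ in probability.
\item[\rm(iii)] If the law of $g$ tends to $(1-\gamma)\delta_0+\gamma\delta_\infty$, then $D_N\to\gamma$.
\end{enumerate}
\end{Corollary}

We derive Theorem~\ref{th:main} from a statement about a single scale, which is proved in Section~\ref{sec:scale}.

\begin{Theorem}\label{th:scale}
Under the same assumptions, let $s$ be uniform on $[0,1]$ and independent of $x,E,H$. Every subsequential limit law of $\bigl(g_x(N^s),\,F^\#(E+iN^{-s})\bigr)$ is carried by
\[
\mathcal A=\{(0,1)\}\ \cup\ \bigl((0,\infty)\times(0,1)\bigr)\ \cup\ \{(\infty,0)\}\subset[0,\infty]\times[0,1].
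\]
\end{Theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $x$ and all entries except $V_x$. By \eqref{eq:schur}, the eigenvalues with $\psi_j(x)\ne0$ are the solutions of $\zeta_x(\lambda)=V_x$, and $\psi_j(x)^{-2}=\zeta_x'(\lambda_j)$. For Borel $\Psi\ge0$, the substitution $V_x=\zeta_x(E)$ gives
\[
\E_{V_x}\sum_{\lambda_j\in J}\psi_j(x)^2\,\Psi\bigl(\psi_j(x)^{-2}\bigr)=\int_Jp(\zeta_x(E))\,\Psi(\zeta_x'(E))\,dE .
\]
Thus the law of $(\alpha_N,\nu_N)$ on the event $\{\lambda_j\in J\}$ is at most $|J|\,\|p\|_\infty$ times the law of $(\alpha_N',\nu_N)$, where $\alpha'_N=\log\zeta_x'(E)/\log N$. This domination passes to weak limits. By Proposition~\ref{pr:basic}(ii), $\Pb(\lambda_j\notin J)$ is uniformly small when $J$ is large. It is therefore enough to prove the theorem for $\alpha_N'$, for every $J$.

With $q$ as in Proposition~\ref{pr:basic}(i), we have $\partial_\eta\log(\im\zeta_x/\eta)=-(1-q)/\eta$. Hence
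\[
0\le\log\frac{\zeta_x'(E)}{N\im\zeta_x(E+i/N)}=\int_0^{1/N}(1-q)\frac{d\eta}\eta=O_P(1).
\]
Moreover $1\le\im\zeta_x(E+i)=O_P(1)$. Applying \eqref{eq:green} to $\zeta_x$ with $\eta_0=1/N$ and $\eta_1=1$, we get
\begin{equation}\label{eq:average}
\alpha_N'=\int_0^1\bigl(1-F^\#(E+iN^{-s})^2\bigr)\,ds+o_P(1).
\end{equation}

Let $\Lambda_N$ be the conditional law of the pair in Theorem~\ref{th:scale}, given $x,E,H$. Along a further subsequence, $\Lambda_N$ converges in law to a random probability measure $\Lambda$ on $[0,\infty]\times[0,1]$. Its mean is carried by $\mathcal A$, so $\Lambda(\mathcal A)=1$ almost surely. Its first marginal is $\nu$, and by \eqref{eq:average} the limit of $\alpha_N'$ is $\int(1-y^2)\,\Lambda(dg,dy)$. The assertion now follows from the form of $\mathcal A$.
\end{proof}

\section{Resolvent estimates along the ancestors}

In this section $\eta\in(0,1]$ is deterministic and $z=E+i\eta$. All statements are uniform in $\eta$. For $a\succ x$ we set
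\[
w^a=R^ae_x,\quad F^a=R^a_{xx},\quad \xi_a=h_a\cdot\hat w^a,\quad S_a=\zeta_a-V_a,\quad s_a=z-V_a+\sum_{y\sim a}R^a_{yy}.
\]
The quantities $w^a$, $F^a$ and $s_a$ do not depend on $h_a$, and $s_a$ is the mean of $S_a=-1/R_{aa}$ over $h_a$. From \eqref{eq:schur} we obtain
\begin{equation}\label{eq:one}
R_{ax}=-R_{aa}\xi_a\|w^a\|,\qquad
\frac{F-F^a}{\im F^a}=\frac{R_{aa}\xi_a^2}\eta,\qquad
\frac{\|w-w^a\|^2}{\|w^a\|^2}=\frac{|\xi_a|^2\im R_{aa}}\eta .
\end{equation}

\subsection{A lower bound for the local density}

The following bound holds for all large ancestors at once. Its first step reverses the rank-one argument which \citet{CGK} use for upper bounds.

\begin{Proposition}\label{pr:density}
For every $\delta>0$ there is $\eps\in(0,1)$ such that, for large $N$, with probability at least $1-\delta$ we have $\im s_a\ge\eps n_a$ for all $a\succ x$ with $n_a\eta\ge\eps^{-2}$.
\end{Proposition}

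\begin{proof}
Number the vertices in depth-first order, so that every $B_a$ is an interval. Let $\beta\in(0,1)$ and $m=\lceil1/(\beta\eta)\rceil$. We shall take $\eps=\beta/8$. Then $n_a\eta\ge\eps^{-2}$ implies $n_a\ge8m$, so we may assume $N\ge8m$. Divide the vertices into consecutive blocks with lengths in $[m,2m]$.

For a block $B$, put $X=\eta\sum_{y\in B}\im R_{yy}$ and $\vartheta=1/(\beta|B|\eta)\le1$. Call $B$ \emph{low} if $\vartheta X\le1$. By \eqref{eq:rank}, for each $y$ the variable $X$ is within $1$ of a variable which does not depend on $V_y$. Averaging over $V_y$, we get
\[
\frac1{e\vartheta}\ge\E Xe^{-\vartheta X}\ge e^{-2}\eta\sum_{y\in B}\E\rho_ye^{-\vartheta X}\ge e^{-3}\eta\sum_{y\in B}\E[\rho_y;\,B\text{ is low}].
\]
Summing over the blocks gives $\E[\rho_x;\,x\text{ is in a low block}]\le e^2\beta$. So $x$ is in a low block with probability at most $\Pb(\rho_x<\sqrt\beta)+e^2\sqrt\beta$. By Proposition~\ref{pr:basic}(ii), this is less than $\delta/8$ for small $\beta$.

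By the Hardy--Littlewood maximal inequality on the integers, with probability at least $1-\delta$ the low blocks cover at most a quarter of every interval containing $x$. In that case, if $a\succ x$ and $n_a\ge8m$, at least $n_a/4$ vertices lie in blocks which are contained in $B_a$ and are not low. By \eqref{eq:rank}, $\im s_a\ge\beta n_a/4-1/\eta\ge\beta n_a/8$.
\end{proof}

Given $\eps$ and $\theta\in(0,1/2]$, we call $a$ \emph{regular at $z$} if
\[
\im s_a\ge\eps n_a,\qquad|S_a-s_a|\le\theta\im s_a,\qquad\|w-w^a\|\le\theta\|w^a\|.
\]
The first two conditions imply
\begin{equation}\label{eq:Raa}
|R_{aa}|\le\frac2{\eps n_a},\qquad R_{aa}=-\frac{1+O(\theta)}{s_a},\qquad\im R_{aa}\ge\frac{\eps n_a}{8|s_a|^2}.
\end{equation}
The restriction of $R^a$ to the neighbours of $a$ has squared Hilbert--Schmidt norm at most $\im s_a/\eta$. By \eqref{eq:quad}, the last formula in \eqref{eq:one} and the bound $\E_{h_a}|\xi_a|^4\le C$, we obtain
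\begin{equation}\label{eq:regular}
\Pb_{h_a}(a\text{ is not regular})\le C(\theta^2\eps n_a\eta)^{-2}\qquad\text{on }\{\im s_a\ge\eps n_a\}.
\end{equation}

A \emph{cut} is the set $A$ of all strict ancestors of a vertex $v$, where $v=x$ or $v\succ x$. The choice of $v$ may depend on $x$ and $\eta$, but not on $E$ or $H$. We put $\Gamma_A=\sum_{a\in A}1/n_a$. When a hypothesis on $A$ holds only for some values of $(x,\eta)$, we apply the results below with $A=\emptyset$ for the other values.

\begin{Proposition}\label{pr:regular}
Let $\delta$ and $\eps$ be as in Proposition~\ref{pr:density}. Let $A$ be a cut such that $\Gamma_A\le M\eta$ and $n_a\eta\ge L\ge\eps^{-2}$ for all $a\in A$. For large $N$, all vertices of $A$ are regular outside an event of probability $\delta+CM/(\theta^4\eps^2L)$. If they are all regular and $2\Gamma_A\le\eps$, then
\[
|s_a|\le Y_an_a\quad(a\in A),\qquad Y_a:=2+|z|+|V_a|+\frac1{n_a}\Bigl|\sum_{y\in B_a}R_{yy}\Bigr| .
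\]
The variables $Y_a$ are tight, uniformly in the tree, the vertex $a$ and $\eta$.
\end{Proposition}

\begin{proof}
The first assertion follows by summing \eqref{eq:regular}, since $\sum_{a\in A}(n_a\eta)^{-2}\le M/L$. The neighbours of $a$ outside $B_a$ belong to $A$, so the second follows from \eqref{eq:rank} and \eqref{eq:Raa}. The third follows from \eqref{eq:kolm}, because $|R_{yy}(i)|\le1$.
\end{proof}

\subsection{Decoupling and subordination}

Let $H_v$ be the restriction of $H$ to $B_v$. For $\tilde z\in\C^+$ let $u(\tilde z)=(H_v-\tilde z)^{-1}e_x$, extended by zeros, and let $F_v(\tilde z)=u(\tilde z)_x$. The neighbours of $B_v$ outside $B_v$ are exactly the vertices of $A$. Therefore $u=u(\tilde z)$ satisfies
\begin{equation}\label{eq:cut}
(H-z)u=e_x+(\tilde z-z)u+\sum_{a\in A}(h_a\cdot u)\,e_a .
\end{equation}
Note that $u$ does not depend on the vectors $h_a$, $a\in A$.

\begin{Proposition}\label{pr:decouple}
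For every $\delta>0$ there is $\kappa>0$ such that, for large $N$ and every cut with $\Gamma_A\le\kappa\eta$, we have $\Pb\bigl(\|w-u(z)\|>\delta\|w\|\bigr)\le\delta$.
\end{Proposition}

\begin{proof}
Let $u=u(z)$. By \eqref{eq:cut}, $(H-z)(u-w)=\sum_{a\in A}(h_a\cdot u)e_a$. Taking the imaginary part of the Hermitian product with $u-w$, we get
\[
\eta\|u-w\|^2\le\sum_{a\in A}|R_{ax}|\,|h_a\cdot u| .
\]
Apply Proposition~\ref{pr:regular} with $\delta/2$, $\theta=1/2$, $M=\kappa$ and $L=1/\kappa$. When all vertices of $A$ are regular, \eqref{eq:one} and \eqref{eq:Raa} give
\[
\frac{\|u-w\|^2}{\|u\|\,\|w\|}\le\frac4{\eps\eta}\sum_{a\in A}\frac{|\xi_a|\,|h_a\cdot\hat u|}{n_a}.
\]
The right side has mean at most $4\kappa/\eps$. It remains to take $\kappa$ small.
\end{proof}

When $\Gamma_A$ is comparable to $\eta$ but consists of small terms, the cut acts as a change of the spectral parameter.

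\begin{Proposition}\label{pr:subord}
Fix $M$ and let $L_N\to\infty$. Let $A$ be a cut such that $\Gamma_A\le M\eta$ and $n_a\eta\ge L_N$ for all $a\in A$. Define the Pick function $\Phi(z)=z+\sum_{a\in A}R_{aa}(z)$. Then
\[
d\bigl(F(z),\,F_v(\Phi(z))\bigr)=o_P(1).
\]
\end{Proposition}

\begin{proof}
Fix $\delta$, take $\eps$ from Proposition~\ref{pr:density}, and let $\theta=L_N^{-1/8}$. The event $\Omega$ that all vertices of $A$ are regular has probability at least $1-\delta-o(1)$. Let $\tilde z$ be independent of $H$, with $\im\tilde z\ge\eta$, and let $u=u(\tilde z)$. The bilinear product of \eqref{eq:cut} with $w$ gives
\begin{equation}\label{eq:Delta}
F_v(\tilde z)-F(z)=(\tilde z-\Phi(z))\,u\cdot w+\Delta,\qquad
\Delta=\sum_{a\in A}\bigl(R_{ax}\,h_a\cdot u+R_{aa}\,u\cdot w\bigr).
\end{equation}
We claim that $\Delta=o_P(\eta\|u\|\|w\|)$ on $\Omega$.

Choose a bounded Lipschitz function $\varphi$ on $\C^+$ such that $\varphi(\omega)=1/\omega$ for $\im\omega\ge\eps$ and $\varphi(\omega)=0$ for $\im\omega\le\eps/2$. Put
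\[
Z_a=\varphi(s_a/n_a)\bigl[(h_a\cdot\hat w^a)(h_a\cdot\hat u)-\hat w^a\cdot\hat u\bigr].
\]
By \eqref{eq:one} and \eqref{eq:Raa}, on $\Omega$ we have
\[
\frac\Delta{\|u\|\|w\|}=\sum_{a\in A}\frac{Z_a}{n_a}+O\Bigl(\frac\theta\eps\Bigr)\sum_{a\in A}\frac{1+|\xi_a|\,|h_a\cdot\hat u|}{n_a},
\]
and the last term is $o_P(\eta)$. We estimate the first sum in $L^2$, for fixed $x$ and $E$. Since $u$ is supported on neighbours of $a$, we have $\E_{h_a}Z_a=0$. Also $\E|Z_a|^2\le C$, where constants may now depend on $\eps$.

Let $a\ne b$ belong to $A$. Let $s_a^b$, $w^{ab}$ and $Z_a^b$ be the quantities $s_a$, $w^a$ and $Z_a$ computed for the matrix with $b$ deleted. Then $Z_a^b$ does not depend on $h_b$, so $\E Z_a^b\overline{Z_b}=0$. By \eqref{eq:rank}, both $|s_a-s_a^b|$ and $|s_b-s_b^a|$ are at most $1/\eta$. Thus, for large $N$, $Z_b$ vanishes outside the event $\mathcal E=\{\im s_b^a\ge\eps n_b/4\}$, which does not depend on $h_a$. By the Cauchy--Schwarz inequality and integration over $h_a$,
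\[
|\E Z_a\overline{Z_b}|^2\le C\,\E\bigl[|Z_a-Z_a^b|^2;\mathcal E\bigr]\le CL_N^{-2}+C\,\E\bigl[\|\hat w^a-\hat w^{ab}\|^2;\mathcal E\bigr].
\]
The last term tends to $0$ uniformly, by \eqref{eq:regular} applied to the vertex $b$ in the matrix with $a$ deleted. Hence
\[
\E\Bigl|\sum_{a\in A}\frac{Z_a}{n_a}\Bigr|^2\le C\sum_{a\in A}n_a^{-2}+o(\Gamma_A^2)=o(\eta^2),
\]
which proves the claim.

We have $\eta\|u\|\|w\|\le(\im F_v(\tilde z)\,\im F(z))^{1/2}$. So on $\Omega$, formula \eqref{eq:Delta} yields
\[
d\bigl(F(z),F_v(\tilde z)\bigr)\le|\tilde z-\Phi(z)|/\eta+o_P(1).
\]
On $\Omega$ the point $\Phi(z)$ lies in the half-disc $\{|\tilde z-z|\le2M\eta/\eps,\ \im\tilde z\ge\eta\}$. Apply the last bound to each point of a $\delta\eta$-net of this half-disc, whose cardinality does not depend on $N$. Since $F_v$ does not increase $d$, we obtain $d(F(z),F_v(\Phi(z)))\le2\delta+o_P(1)$ on $\Omega$. As $\delta$ is arbitrary, the proof is complete.
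\end{proof}

\section{The three regimes at one scale}\label{sec:scale}

In this section we prove Theorem~\ref{th:scale}. Let $t=N^s$, $\eta=1/t$ and $z=E+i\eta$. Note that $\eta\to0$ in probability. The results of the previous section apply conditionally on $s$.

\subsection{The stationary limit}

For $k\in\mathbb Z$ let $A_k$ be the cut $\{a\succ x;\ n_a>2^kt\}$. Set
\[
r_{k,N}=\frac{\Gamma_{A_k}}\eta=2^{-k}g_x(2^kt),\qquad
f_N(\omega)=\frac{F(E+\eta\omega)-\re F(z)}{\im F(z)} .
\]
Then $f_N$ is a Pick function fixing $i$, and $f_N^\#(\omega)=F^\#(E+\eta\omega)$. By compactness we may assume that $((r_{k,N})_k,f_N)$ converges in law to some $((r_k)_k,f)$. We have to show that $(r_0,f^\#(i))\in\mathcal A$ almost surely.

For fixed $\tau\in\R$ and $y>0$, replacing $(E,\eta)$ by $(E+\tau\eta,y\eta)$ changes its law by $o(1)$ in total variation. We draw three consequences.

First, all $2^kr_k$ have the same law, while $r_k$ is non-increasing in $k$. So, up to null sets, the events
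\[
\mathcal Z=\{r_k=0\},\qquad\mathcal C=\{0<r_k<\infty\},\qquad\mathcal I=\{r_k=\infty\}
\]
do not depend on $k$. Moreover $r_k\to0$ on $\mathcal C$ as $k\to\infty$.

Second, on each of these three events, the law of $f^\#(\tau+iy)$ does not depend on $\tau$ or $y$.

Third, on the event that $f$ is an automorphism, the law of its pole in $\R\cup\{\infty\}$ is invariant under translations. The pole is therefore $\infty$. Since $f(i)=i$, on this event $f$ is almost surely the identity.

\subsection{Vanishing conductance}

We show that $f^\#(i)=1$ on $\mathcal Z$. Fix $\delta>0$ and $k\ge1$, and take $\kappa$ from Proposition~\ref{pr:decouple}. On the event $\{r_{-k,N}<\kappa\}$ we use the cut $A_{-k}$. Outside an event of probability $\delta$ we have $\|w-u(z)\|\le\delta\|w\|$, and hence $F^\#(z)\ge F_v^\#(z)-C\delta$.

Here $n_v\eta\le\max(n_x\eta,2^{-k})$, and $n_x\eta\to0$ in probability. By Proposition~\ref{pr:basic}(i) for the subtree $B_v$, the conditional mean of $1-F_v^\#(z)$ given $x,s,E$ is at most $Cn_v\eta$. For large $k$, the portmanteau theorem gives
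\[
\Pb\bigl(r_{-k}<\kappa,\ f^\#(i)<1-(C+1)\delta\bigr)\le2\delta .
\]
As $r_{-k}=0$ on $\mathcal Z$ and $\delta$ is arbitrary, the assertion follows.

\subsection{Infinite conductance}

We show that $f^\#(i)=0$ on $\mathcal I$. The events $\{r_k>k\}$ decrease to $\mathcal I$. By a diagonal argument there are $k_N\to\infty$ such that the indicator of $\mathcal I_N=\{r_{k_N,N}>k_N\}$ converges in law to that of $\mathcal I$, jointly with $f_N$.

Fix $M\ge3$. On $\mathcal I_N$, for large $N$, let $A$ be the smallest cut with $\Gamma_A\ge M\eta$. Then $A\subset A_{k_N}$, so $n_a\eta>2^{k_N}$ on $A$ and $\Gamma_A\le(M+1)\eta$. For each fixed $\omega\in\C^+$, Proposition~\ref{pr:subord} applies at $E+\eta\omega$, because the law of the real part is within $o(1)$ of the uniform law on $J$. Thus $F$ and $F_v\circ\Phi$ are at hyperbolic distance $o_P(1)$ at each such point. By normality the same holds locally uniformly in $\omega$, and their hyperbolic derivatives differ by $o_P(1)$. Since $(F_v\circ\Phi)^\#\le\Phi^\#$, we obtain on $\mathcal I_N$
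\begin{equation}\label{eq:smooth}
\int_1^Mf_N^\#(iy)^2\frac{dy}y\le\int_1^M\Phi^\#(E+iy\eta)^2\frac{dy}y+o_P(1).
\end{equation}

We estimate the right side by \eqref{eq:green}. Fix $\delta$, and apply Proposition~\ref{pr:regular} at $E+i\eta$ and at $E+iM\eta$, with $\theta=1/2$. Choose $K$ such that $\Pb(Y_a>K)\le\delta$ for every $a$. By Markov's inequality, outside an event of probability $2\delta$ the vertices with $Y_a\le K$ contribute at least half of $\Gamma_A$. By \eqref{eq:Raa}, outside an event of probability $4\delta+o(1)$,
\[
\im\Phi(E+iM\eta)\le M\eta+\frac{2\Gamma_A}\eps\le\frac{3\Gamma_A}\eps,\qquad
\im\Phi(E+i\eta)\ge\frac{\eps\Gamma_A}{16K^2}.
\]
The constants $\eps$ and $K$ do not depend on $M$. The function $\Phi$ does not depend on $E$, so \eqref{eq:green} applies to it. It follows that the right side of \eqref{eq:smooth} is at most $C_\delta\sqrt{\log M}$ outside an event of probability $5\delta+o(1)$. The left side never exceeds $\log M$. Passing to the limit and using the invariance in $y$, we get
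\[
\E\bigl[f^\#(i)^2;\mathcal I\bigr]=\frac1{\log M}\,\E\Bigl[\int_1^Mf^\#(iy)^2\frac{dy}y;\,\mathcal I\Bigr]\le\frac{C_\delta}{\sqrt{\log M}}+5\delta .
\]
Let $M\to\infty$ and then $\delta\to0$.

\subsection{Finite positive conductance}

We show that on $\mathcal C$, almost surely, $f$ is neither constant nor the identity. Then $f$ is not an automorphism, so $f^\#(i)<1$. Also $f^\#(\tau+i)>0$ for all but countably many $\tau$, so $f^\#(i)>0$ almost surely by invariance. This will complete the proof of Theorem~\ref{th:scale}.

The idea is that one ancestor $a$ has a visible effect on $F$ at the scale $\eta$ and a much smaller effect at a scale $D\eta$. Either exceptional form of $f$ would then determine the random number $\xi_a^2$.

Fix $\delta>0$ and take $\eps$ from Proposition~\ref{pr:density}. We choose, in this order, a large $K$, a small $\theta\le1/8$ and a large $D$, a small $\kappa$, integers $k<k'$, and a small $\sigma$. On $\mathcal C$ the sequence $r_k$ is positive and tends to $0$. So, given $\kappa$, we can choose $k<k'$ such that the open condition $r_{k'}<r_k<\kappa$ holds on $\mathcal C$ outside an event of probability $\delta$.

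Work on the event $\mathcal O_N=\{r_{k',N}<r_{k,N}<\kappa\}$, which depends only on $x$ and $s$. Let $A=A_k$ and let $a$ be its lowest vertex. Then
\[
\kappa^{-1}<n_a\eta\le2^{k'} .
\]
Put $z_1=E+iD\eta$ and $\xi=\xi_a(z)$. Quantities written without an argument are taken at $z$. By Propositions~\ref{pr:regular} and \ref{pr:decouple} and Chebyshev's inequality, the following hold on $\mathcal O_N$ outside an event of probability $C\delta+o(1)$, with $C$ absolute:
\begin{enumerate}
\item[(a)] $a$ is regular at $z$ and at $z_1$, and $|s_a|\le Kn_a$;
\item[(b)] $|\xi|\le K$, $|\xi_a(z_1)|\le K$ and $|\im\xi|\le K\|\im\hat w^a\|$;
\item[(c)] the restriction of $\hat w^a$ to $B_v$ has norm at least $1/2$.
\end{enumerate}
For (c) we used that $w^a$ is close to $w$, and that $w$ is close to the vector $u(z)$ supported on $B_v$.

Assume (a) and (b). In what follows, implied constants depend only on $\eps$ and $K$. By regularity, $\im F/\im F^a\in[1/2,2]$ at $z$ and at $z_1$. By \eqref{eq:one} and \eqref{eq:Raa},
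\begin{equation}\label{eq:two}
\frac{F(z)-F^a(z)}{\im F^a(z)}=\frac X{n_a\eta},\qquad
\frac{F(z_1)-F^a(z_1)}{\im F^a(z_1)}=\frac{O(1/D)}{n_a\eta},\qquad
X=-\frac{n_a}{s_a}\,\xi^2+O(\theta).
\end{equation}
Put $\gamma=\theta+1/D+2^{k'}\sigma+\sqrt\sigma$.

Suppose first that $|f_N(iD)-i|<\sigma$, that is, $|F(z_1)-F(z)|<\sigma\im F(z)$. Then $\im F^a(z_1)\le8\im F^a(z)$, and \eqref{eq:two} gives
\[
X=n_a\eta\,\frac{F^a(z_1)-F^a(z)}{\im F^a(z)}+O(\gamma).
\]
Hence $\xi^2=c_1+O(\gamma)$, where $c_1$ does not depend on $h_a$.

Suppose next that $|f_N(iD)-iD|<\sigma$ and $|f_N'(i)-1|<\sigma$. Since $f_N'(i)=w\cdot w/\|w\|^2$, we have $\|\im w\|^2\le\sigma\|w\|^2$. By (a) and (b), $\im\xi=O(\gamma)$. Further, $\im F(z)=(1+O(\sigma))\im F(z_1)/D$. The number $c=\im F^a(z_1)/(D\im F^a(z))$ lies in $(0,1]$ and does not depend on $h_a$. Taking imaginary parts in \eqref{eq:two}, we find
\[
\im X=n_a\eta\,(c-1)+O(\gamma),\qquad\im X=\xi^2\im(-n_a/s_a)+O(\gamma).
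\]
As $\im(-n_a/s_a)\ge\eps/K^2$, we again get $\xi^2=c_2+O(\gamma)$, where $c_2$ does not depend on $h_a$.

Now condition on everything except $h_a$. The event (c) is then determined. On it, one of $\re\xi$ and $\im\xi$ is a linear form in the entries of $h_a$ whose coefficient vector has norm at least $1/3$, so it has a bounded density. If $|\xi^2-c_l|\le r$, then $\xi$ is within $\sqrt r$ of a square root of $c_l$. Each of the two conclusions above therefore has conditional probability $O(\sqrt\gamma)$. Our order of choices allows us to make this smaller than $\delta$.

The conditions imposed on $f_N$ are open. The first is satisfied by the constant function $i$, and the second by the identity. By the portmanteau theorem,
\[
\Pb(\mathcal C,\ f\text{ is constant or the identity})\le C\delta .
\]
Since $\delta$ is arbitrary, Theorem~\ref{th:scale} is proved. \qed

\section{Applications to daisy graphs and iterated daisy graphs}\label{sec:appl}

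Throughout this section we assume (W1) and (W2). We begin with the generalized daisy graphs $D(a,b,k)$ of \citet{NG}, which have a core of $a$ vertices and $b$ complete petals of $k$ vertices each.

\begin{Corollary}
Let $k$ be fixed, $N=a+bk$, $a=o(N)$ and $\log a/\log N\to\gamma\in[0,1]$. Then $\alpha_N\to\gamma$ in probability on $D(a,b,k)$.
\end{Corollary}

\begin{proof}
The tree is a path of $a$ vertices, with $b$ paths of $k$ vertices attached to its lowest vertex. The sequence is sparse. For $x$ in a petal and $k\le t\le N/2$ we have $g_x(t)\sim ta/N$. Hence $\nu_N\to(1-\gamma)\delta_0+\gamma\delta_\infty$.
\end{proof}

Next we iterate the daisy construction. Take $b$ copies of a graph, add one vertex joined to all of them, and repeat. Starting from a single vertex, we obtain the graphs of the complete $b$-ary trees. For $b=2$, the first step gives the graph of the dual Vinberg cone.

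\begin{Corollary}\label{cor:regular}
Fix $b\ge2$. On the graphs of the complete $b$-ary trees, every subsequential limit of $\alpha_N$ lies almost surely in the open interval $(0,1)$. In particular,
\[
0<\liminf D_N\le\limsup D_N<1 .
\]
\end{Corollary}

\begin{proof}
The proportion of vertices of height at least $l$ is at most $b^{-l}$, so the sequence is sparse. The parent of a vertex with subtree size $n$ has subtree size $bn+1$. Therefore $1/(b+1)\le g_x(t)\le2$ for $n_x\le t<N$, and every limit $\nu$ is carried by $(0,\infty)$.
\end{proof}

\begin{Corollary}
Let $\bar d_N$ be the mean degree along a sparse sequence of connected homogeneous graphs.
\begin{enumerate}
\item[\rm(i)] If $\bar d_N=o(\log N)$, then $\alpha_N\to0$ in probability.
\item[\rm(ii)] If $\bar d_N=O(\log N)$, then every subsequential limit of $\alpha_N$ is almost surely smaller than $1$.
\item[\rm(iii)] For every function $\phi(N)\to\infty$ there is a sparse sequence with $\bar d_N=O(\phi(N)\log N)$ and $\alpha_N\to1$ in probability.
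\end{enumerate}
\end{Corollary}

\begin{proof}
We have
\[
\int g\,\nu_N(dg)=\frac1{\log N}\sum_{a\succ x}\Bigl(1-\frac1{n_a}\Bigr),
\]
and the mean number of ancestors is $\bar d_N/2$. So every limit satisfies $\nu=\delta_0$ in case (i), and $\nu(\{\infty\})=0$ in case (ii). Both assertions follow from Theorem~\ref{th:main}.

For (iii), replace each vertex of height $l$ in the complete binary tree by a path of $k_l\le l+1$ vertices, where $k_l$ increases to infinity slowly enough. The subtree sizes along such a path are comparable to $2^l$. The sequence is sparse, since $\sum_lk_l2^{-l}<\infty$, and its depth is $O(\phi(N)\log N)$. When $t\to\infty$ and $t=o(N)$, a path with $2^l$ comparable to $t$ contributes at least a constant times $k_l$ to $g_x(t)$ for a typical $x$. Hence $\nu_N\to\delta_\infty$.
\end{proof}

By Corollary~\ref{cor:regular}, the condition in (i) cannot be weakened to $O(\log N)$. Above this order the degree does not determine the dimension. A daisy graph with mean degree of order $\sqrt N$ has dimension $1/2$, while the much sparser graphs constructed in (iii) have dimension $1$.

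\begin{Remark}
At scales of finite positive conductance we prove strict inequalities only. For the $b$-ary trees we do not determine the value of the dimension, nor do we prove that $D_N$ converges. Our results do not detect factors $N^{o(1)}$ or exceptional families of $o(N)$ eigenvectors, such as those of the largest eigenvalues. It would be interesting to know whether Theorem~\ref{th:main} holds without sparsity, and whether it holds for the quadratic Wishart ensembles on the same cones.
\end{Remark}

\end{document}
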